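# Rooted Survivable Network Design with Order Constraints and Arbitrary Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given an undirected multigraph with nonnegative edge costs, a root, terminals t with integer requirements r_t, and an integer k. The task is to find a cheapest subgraph in which at least k terminals t have r_t edge-disjoint paths to the root. We give a polynomial time O(log¹³ n)-approximation algorithm, where n is the number of vertices and edges. The requirements may be unequal and arbitrarily large, they are met in full, and no edge is duplicated. In particular, for every λ we can find k pairwise λ-edge-connected vertices at a polylogarithmic multiple of the optimum of the (k, λ)-subgraph problem, provided that the connecting paths may use further vertices of lower connectivity.

## 1. Introduction

Jain [11] showed that survivable network design can be approximated within a factor of two, whatever the edge-connectivity requirements are. Garg [7] obtained the same factor for k-MST, where the algorithm chooses which k vertices to serve but need only connect them by a tree. Lau, Naor, Salavatipour and Singh [12] began the study of problems with both features, under the name of *order constraints*. Their (k, λ)-subgraph problem asks for a cheapest λ-edge-connected subgraph on at least k vertices. They approximated it for λ = 2, and gave evidence of hardness for arbitrary λ by a reduction from DENSEST k-SUBGRAPH.

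That reduction uses the fact that every vertex of the solution has degree at least λ. In Jain's model only the terminals carry requirements, and other vertices may act as relays. We show that in this model, with a single root, an order constraint can be handled at a polylogarithmic loss for all requirements.

### 1.1. Previous Work

The ratio for k-MST was recently improved to 1.94281 [19]. For requirement two, Lau et al. [12] and Chekuri and Korula [4] obtained ratio O(log k log n); see also [8]. Chekuri and Korula asked for algorithms for larger requirements. For metric costs, the (k, λ)-subgraph problem has a constant factor approximation [16]. So does the prize-collecting version of survivable network design [10], but that algorithm does not control the number of terminals served.

The closest work for higher connectivity concerns groups. Chalermsook, Grandoni and Laekhanukit [3] gave a bicriteria algorithm for connecting groups by disjoint paths. Chen, Laekhanukit, Liao and Zhang [5] achieved full connectivity, with a ratio polynomial in log n and the largest requirement. In both papers the paths may end at different members of a group. The version in which one member must receive all the paths is treated in [2] for bounded treewidth. We know of no published polylogarithmic approximation for our problem with general graphs and costs once requirements exceed two.

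### 1.2. Our Results

Let G = (V, E) be an undirected multigraph with costs c ≥ 0 and root o, and let n = |V| + |E|. Each terminal t ≠ o has a positive integer requirement r_t. A subgraph *serves* t if it contains r_t edge-disjoint paths from t to o.

**THEOREM 1.1.** *There is a polynomial time O(log¹³ n)-approximation algorithm for finding a minimum cost subgraph that serves at least k terminals.*

Trying every root gives the following consequence.

**COROLLARY 1.2.** *Given a feasible instance of the (k, λ)-subgraph problem, with λ part of the input, one can find in polynomial time a subgraph in which some k vertices are pairwise λ-edge-connected and whose cost is O(log¹³ n) times the optimum. Its other vertices may have lower connectivity.*

We need some notation. For a vertex set S, let δ(S) be the set of edges leaving S, let d(S) = |δ(S)|, and let E(S) be the set of edges inside S. Let R(S) be the largest requirement in S, or zero if S has no terminal. Flows may be fractional and use each edge to an extent of at most one. The cost of a flow or vector x is c(x) = Σ c_e|x_e|. For a set U of terminals in a graph H, put

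lp_H(U) = min { c(x) : 0 ≤ x ≤ 1, and x(δ(S)) ≥ R(S ∩ U) whenever o ∉ S }.

Theorem 1.1 follows from a partition theorem.

**THEOREM 1.3.** *Let H be a multigraph of total cost C with root o and a set X of N terminals, whose requirements lie in [λ, 1.1λ]. Suppose that every t ∈ X has a t–o flow F_t in H of value r_t and cost at most L, where L > 0. Let 1 ≤ k ≤ N and ℓ = log₂(2N). Then X can be partitioned in polynomial time into sets U of size at most 2k with*

Σ_U lp_H(U) = O(ℓ¹¹)(C + LN/k).

### 1.3. Techniques and Overview

As in [4, 12], we find a network with a good ratio of cost to terminals served, and then prune it. Their pruning theorems keep k of N terminals at a cost of roughly Ck/N + L, where L bounds the cost of serving one terminal.

With unequal requirements such a statement is false. Take vertices t_1, …, t_N, t_{N+1} = o, and give t_i requirement 10N + i. Join t_i to t_{i+1} by 10N + i − 1 free edges and one edge of cost 1. Add a path of √N edges of cost 1 from t_1 to o. One terminal costs 1 and all N together cost √N, yet any √N of them also cost √N. This is why Theorem 1.3 asks for the cheap flows to lie inside H. Our linear program enforces that condition.

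The proof has two parts. In Section 3 we divide the terminals into groups, each with polylogarithmically many *sinks*, and cheaply satisfy all cuts that avoid the sinks. In the dual program, the remaining cuts of a group form a few chains. In Section 4 we show that the chains of different groups cannot all charge the same edges. We first align them, using the structure of near-minimum cuts, and then apply a telescoping bound on minimum cost flows.

The LP scaling follows [4, 10, 12]. The analysis of Räcke's trees under edge failures builds on [3, 5]. The inequality behind Claim 4.3(b) is familiar from work on near-minimum cuts [1].

## 2. Survivable Network Design with Order Constraints

We use four known results.

**(F1)** A subgraph of G that serves U and costs at most 2 lp_G(U) can be found in polynomial time [11].

**(F2)** In a multigraph with all degrees even, any vertex can be split off completely in polynomial time, preserving all pairwise edge-connectivities among the other vertices [13].

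**(F3)** Given two or more disjoint vertex sets in a multigraph with nonnegative lengths, one can choose for each set a maximum family of edge-disjoint paths to the union of the others, so that all the families together have at most twice the length of the graph.

To see this, contract the sets and double the edges. The Lovász–Cherkassky theorem [17, Chapter 73] gives one edge-disjoint path packing that is maximum for all the sets simultaneously. Give its paths weight 1/2 and use integrality of minimum cost flows. A bound of this kind is used in [6].

**(F4)** For a connected multigraph J on at most N + 1 vertices, one can compute in polynomial time a distribution over trees T on V(J), in which each tree edge f is assigned a path of J between its ends, with the following property [15], [18, Section 15.2]. Let S_f be the smaller side of T − f. For every edge e, the expected sum of d_J(S_f) over the tree edges f whose path uses e is at most an integer ρ = O(ℓ). Parallel edges are treated as a capacity, and a path uses a uniformly random copy.

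The algorithm uses the following feasibility program, in which f^t is a flow from t to o of value r_t y_t.

(LP)  c(x) ≤ L,  Σ_t y_t ≥ k,  0 ≤ x, y ≤ 1,

|f^t_e| ≤ min{x_e, y_t} and c(f^t) ≤ L y_t for all t and e.

Put b = (⌈log₂ n⌉ + 1)(⌊log_{1.1} n⌋ + 1). We form b *buckets* of terminals. Bucket (i, j), for 0 ≤ i ≤ ⌈log₂ n⌉ and 0 ≤ j ≤ ⌊log_{1.1} n⌋, consists of the terminals with θ < y_t ≤ 2θ and 1.1^j ≤ r_t < 1.1^{j+1}, where θ = 2^{−i}/(4b).

> 1. Guess L with OPT ≤ L ≤ 2·OPT. Delete the edges of cost more than L and solve (LP).
> 2. Set X₀ = {t : y_t > 1/(2b)}, X₁ = ∅ and k′ = k − |X₀|.
> 3. If k′ > 0:
>    - (a) Let X be the bucket with the largest sum of y-values, and let θ be its parameter.
>    - (b) Form H with ⌈n·min{1, x_e/θ}⌉ copies of each edge e, and requirements n r_t.
>    - (c) Partition X by Theorem 1.3 with parameter k′.
>    - (d) Add the parts to X₁ in increasing order of lp_G(U)/|U| until |X₁| ≥ k′.
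> 4. Apply (F1) to X₀ ∪ X₁.

FIG. 2.1. *The algorithm for an order constraint.*

*Proof of Theorem 1.1.* Discard the terminals that G cannot serve. If L₀ is the kth smallest cost of serving a single terminal, then L₀ ≤ OPT ≤ kL₀. The case L₀ = 0 is trivial, and otherwise O(log n) guesses suffice. For a correct guess, an optimal subgraph gives a solution of (LP).

For every θ > 0, the vector min{1, x/θ} supports the flows f^t/y_t of all terminals with y_t ≥ θ. Hence lp_G(X₀) ≤ 2bL.

Suppose k′ ≥ 1. The y-values outside X₀ sum to at least k′, and those in no bucket sum to at most 1/2. Thus N = |X| satisfies 2θN ≥ k′/(2b), which gives N ≥ k′ and 1/θ ≤ 4bN/k′. The graph H costs at most nL/θ + nL ≤ 8bnLN/k′. It contains the flows n f^t/y_t, each of cost at most nL.

Since lp_G(U) ≤ lp_H(U)/n, Theorem 1.3 gives Σ_U lp_G(U) = O(log¹³ n)LN/k′. Step 3(d) takes fewer than 3k′ terminals, so its parts account for at most a 3k′/N fraction of this sum. The theorem follows because lp_G is subadditive. ∎

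We now state the two lemmas behind Theorem 1.3. From here on we work in H under the hypotheses of that theorem, and we take λ = min r_t.

Call disjoint sets P_1, …, P_m ⊆ X *compact* if there are edge vectors u^i ≥ 0 with Σ_i u^i ≤ 1 and c(u^i) ≤ L, such that u^i(δ(S)) ≥ λ/16 whenever S separates two vertices of P_i.

**LEMMA 2.1.** *In polynomial time, X can be partitioned into O(ℓ)(N/k + C/L) groups of size at most 2k, with the following properties. The partition has a compact refinement, whose members we call units. Each group U has a set B_U of O(ℓ⁴) sinks and a vector 0 ≤ x^U ≤ 1, with Σ_U c(x^U) = O(ℓ⁴)C. For every set S disjoint from B_U ∪ {o}:*

*(i) x^U(δ(S)) ≥ R(S ∩ U);*

*(ii) if x^U(δ(S)) < 3λ, then S meets O(ℓ²) units of U.*

Next consider weights y_S ≥ 0 on sets avoiding o. Write y(e) for the total weight of the sets with e ∈ δ(S). Suppose that a vector 0 ≤ ζ ≤ 1 satisfies

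(2.1)  (1 − ζ_e) y(e) ≤ c_e for every e.

For 0 ≤ x ≤ 1 we have x_e − ζ_e ≤ x_e(1 − ζ_e). Hence, for all weights 0 ≤ y′ ≤ y,

(2.2)  Σ_S y′_S (x(δ(S)) − ζ(δ(S))) ≤ c(x).

A *chain for P ⊆ X* is such a pair (y, ζ) in which the sets of positive weight are nested and have positive *gain* R(S ∩ P) − ζ(δ(S)). Its *value* is the y-weighted sum of the gains.

**LEMMA 2.2.** *Let P_1, …, P_m be compact, and take one chain for each. Their total value is O(ℓ⁴)(C + mL).*

*Proof of Theorem 1.3.* Take the partition of Lemma 2.1 and fix a group U. By duality there are weights with

lp_H(U) = Σ_S y_S R(S ∩ U) − Σ_e (y(e) − c_e)⁺.

The function S ↦ R(S ∩ U) is weakly supermodular, so by standard uncrossing we may assume that the support is laminar. Put ζ_e = (y(e) − c_e)⁺/y(e), or zero if y(e) = 0. Then (2.1) holds, and lp_H(U) is the weighted sum of the gains R(S ∩ U) − ζ(δ(S)).

Discard the sets of nonpositive gain. Also discard the sets with x^U(δ(S)) ≥ R(S ∩ U), which contribute at most c(x^U) by (2.2). By (i), every remaining set meets B_U. By laminarity there are at most 2|B_U| different intersections with B_U, and sets with the same intersection are nested.

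Let S_1 ⊂ … ⊂ S_p be one such family. The set S_p ∖ S_1 avoids B_U ∪ {o}, and its cut has x^U-value less than 2.2λ. By (ii) it meets O(ℓ²) units of U. Each R(S_i ∩ U) is attained in one of these units or at a fixed terminal of S_1. The family therefore splits into O(ℓ²) chains, each for a single unit.

Altogether, lp_H(U) is at most c(x^U) plus O(ℓ⁶) times the value of one chain for one unit of U. Apply Lemma 2.2 to these chains, at most one per group, and sum. ∎

## 3. Grouping the Terminals

In this section we prove Lemma 2.1. Only the groups have to be computed.

Attach to each t ∈ X a new copy of t by r_t free edges. Attach a new copy of o by max r_t free edges. Double all edges and split off all original vertices by (F2), discarding loops. This gives a multigraph K on X⁺ = X ∪ {o}. Put κ = 2λ. The degrees in K are at most 1.1κ, and d_K(S) ≥ 2R(S) for S ⊆ X. In particular, K is κ-edge-connected.

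Each edge of K represents a walk in H and inherits its cost. These walks use each edge of H at most twice in total, so K costs at most 2C. Given a vector 0 ≤ x ≤ 1 on K, its *image* in H puts x_e/2 on the walk of each e. The image lies between 0 and 1 and has half the cost. On δ_H(S) it has value at least x(δ_K(S ∩ X⁺))/2. We work in K until the end of the section.

### 3.1. A hierarchy of clusters

Call W ⊆ X⁺ *solid* if K[W] is (κ/4)-edge-connected, and *firm* if it is (κ/16)-edge-connected. Singletons are both. Write d_W for the cut function of K[W]. Put σ = 24ρ and τ = 24σ, and let s be the power of two in [8τ, 16τ). All three are O(ℓ).

Fix a solid W with |W| ≥ 2. A nonempty S ⊆ W is *small* if |S| ≤ |W|/2 and d_W(S) ≤ σκ. Draw T from (F4) for K[W]. The *tree walk* between two vertices concatenates the paths assigned to the edges of their path in T.

**LEMMA 3.1.** *In polynomial time, W can be partitioned into small firm parts with the following properties.*

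*(a) Let Q be a set of fewer than 3κ edges. With probability at least 7/8 there are at most τ parts, called touched, such that all tree walks between vertices of untouched parts avoid Q.*

*(b) If there are at least s² parts, there is a random set 𝒴 of parts with Pr[P ∈ 𝒴] = 1/s and Pr[P′ ∈ 𝒴 | P ∈ 𝒴] ≤ 1/s for P′ ≠ P. Every P ∈ 𝒴 has d_W(P) edge-disjoint paths in K[W] to the other parts of 𝒴.*

*Proof.* Put φ(P) = d_W(P) − κ/8, which is at least κ/8. Start with singletons. We decrease Φ = Σ_P φ(P) by two operations that keep all parts small.

First, if P is not firm, split it along an internal cut of fewer than κ/16 edges. This decreases Φ. Each side has d_W-value at least κ/4, so the other side has d_W-value less than d_W(P).

Second, suppose we find a small S that violates

(3.1)  Σ_{P ⊆ S} φ(P) ≤ φ(S).

While some part P has d_W(P ∖ S) > d_W(P), replace S by S ∖ P. By posimodularity this decreases d_W(S), and it keeps every part that was contained in S. Then make S a part and replace the old parts by the nonempty sets P ∖ S. Again Φ decreases.

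Each operation decreases Φ by at least 1/8, so polynomially many can occur. We continue until all parts are firm, all small sets S_f of all trees satisfy (3.1), and the following test passes.

If there are at least s² parts, arrange them in blocks of size s, the last possibly smaller. Choose uniform, pairwise independent indices in {1, …, s}, one per block, from a sample space of polynomial size. Let 𝒴 consist of the indexed parts that exist. For every outcome and every P ∈ 𝒴, test whether the paths in (b) exist.

A failure gives a set S ⊇ P that avoids the other parts of 𝒴 and has d_W(S) < d_W(P). If |S| ≤ |W|/2, then S violates (3.1). Otherwise W ∖ S is small and contains at least s − 1 > 8σ parts, so it violates (3.1). Thus (b) holds at termination.

For (a), observe that a small S_f contains at most 8d_W(S_f)/κ parts by (3.1), and splits at most 16d_W(S_f)/κ parts by firmness. Call f *broken* if its path meets Q. The sum of d_W(S_f) over broken f has expectation at most 3ρκ = σκ/8. With probability at least 7/8 it is at most σκ. In that case the sets S_f of the broken edges are small, and together they meet at most τ parts. A path in T between vertices outside all these sets has no broken edge. ∎

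Starting from X⁺, we divide *clusters* recursively until they are singletons. A solid cluster is divided by Lemma 3.1. Any other cluster W is cut repeatedly along internal cuts of fewer than κ/4 edges, until its pieces are solid.

In the second case every piece has d_K-value at least κ, so no piece has a larger boundary than W. If there are p pieces, their boundaries sum to at least pκ and at most d_K(W) + pκ/2. Hence p ≤ 2d_K(W)/κ, and the boundaries sum to at most 2d_K(W).

It follows that the hierarchy has depth O(ℓ), every cluster is firm, and every cluster has boundary O(ℓ²)κ. Call a cluster *wide* if it is solid and has at least s² children. Call every other nonsingleton cluster *narrow*. A narrow cluster has O(ℓ²) children, whose boundaries in K sum to O(ℓ³)κ.

For a wide W, let D(u, v) be the expected cost of the tree walk from u to v. It satisfies the triangle inequality, and (F4) gives

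(3.2)  Σ_{uv ∈ E(W)} D(u, v) ≤ ρ c(E(W)).

The cut relaxation of the spanning tree problem has integrality gap at most two, and K[W] is (κ/4)-edge-connected. So a minimum spanning tree under D has length at most 8ρ c(E(W))/κ. Choose one *representative* in each child. Doubling and shortcutting the tree gives a cyclic order v_1, v_2, … of the representatives whose D-length is at most 16ρ c(E(W))/κ. Order the children accordingly.

### 3.2. Routing the boundary edges

**LEMMA 3.2.** *Every nonempty P ⊊ X⁺ contains a set Z with |Z| ≤ 3d_K(P)/κ such that all edges of δ_K(P) can be continued to Z by edge-disjoint paths in K[P].*

*Proof.* For S ⊆ P, let a(S) count the edges of δ_K(P) with an end in S. By Menger's theorem, the paths exist exactly when d_P(S) ≥ a(S) for all S ⊆ P ∖ Z. Take a minimal such Z. Each z ∈ Z then has a set S_z with S_z ∩ Z = {z} and d_P(S_z) < a(S_z).

Let V_i be the set of vertices lying in at least i of the sets S_z. For i ≥ 2 it avoids Z. The sets S′_z = S_z ∖ V_2 are disjoint and nonempty. Counting the contribution of each edge gives

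Σ_z d_P(S′_z) + Σ_{i≥3} d_P(V_i) ≤ Σ_z d_P(S_z).

The right side is at most Σ_z a(S_z) = Σ_{i≥1} a(V_i). Hence Σ_z d_P(S′_z) ≤ a(V_1) + a(V_2) ≤ 2d_K(P). Finally, κ|Z| ≤ Σ_z d_K(S′_z) ≤ 3d_K(P). ∎

Let P be a child of W. If W is narrow, let Z(P) be the union of the sets given by Lemma 3.2 for all children of W. If W is wide and P has representative v_i, let Z(P) = {v_i, …, v_{i+s−1}}, with cyclic indices. In both cases |Z(P)| = O(ℓ³).

**LEMMA 3.3.** *For every child P of W and every edge e between P and W ∖ P, there is a random walk ω(P, e) in K[W], from the end of e in P to Z(P), with the following properties.*

*(a) The expected cost, summed over all P and e, is O(ℓ³)c(E(W)).*

*(b) Let A be a set of edges between P and W ∖ P, and let |Q| < 3κ. Let Z′ be empty if W is narrow, and a set of at most τ vertices if W is wide. Then*

2 Σ_{e∈A} Pr[ω(P, e) avoids Q and ends outside Z′] ≥ |A| − |Q ∩ (E(W) ∖ E(P))|.

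*Proof.* If W is narrow, follow e and then its path from Lemma 3.2 in the child that it enters. For fixed P these walks are edge-disjoint and avoid E(P). Over all P, each edge is used at most twice. Both properties follow.

Let W be wide. Give an edge uv the length c_{uv} + D(u, v), and apply (F3) to each outcome of 𝒴. The d_W(P) paths of a part P ∈ 𝒴 begin with its d_W(P) boundary edges, and they avoid E(P). To define the walks of P, independently draw 𝒴 conditioned on P ∈ 𝒴, a tree T, and a uniform z ∈ Z(P). The walk ω(P, e) follows the path that begins with e, and then the tree walk to z.

For (b), each of the following events has probability at most 1/8:

- the conclusion of Lemma 3.1(a) fails;
- it holds, and a part of 𝒴 other than P is touched;
- it holds, and the part of z is touched;
- z ∈ Z′.

If none occurs, a walk succeeds whenever its initial path avoids Q. The initial paths are edge-disjoint and lie in E(W) ∖ E(P), which gives (b).

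For (a), let u be the start of a walk and let v be the representative of P. Averaged over T, the walk costs at most the length of its initial path plus D(u, v) + D(v, z). We sum these three terms separately.

By (F3), (3.2) and Pr[P ∈ 𝒴] = 1/s, the first terms total at most 2s(1 + ρ)c(E(W)) in expectation. By firmness, D(u, v) is at most 16/κ times the D-length of E(P). As P has at most σκ walks, the second terms total at most 16σρ c(E(W)). The third terms total at most σκs times the length of the cyclic order. ∎

### 3.3. Proof of Lemma 2.1

Call a cluster W *large* if W = X⁺, or |W| > k, or c(E(W)) > 2L. There are O(ℓ)(N/k + C/L) large clusters. The *units* are the children of large clusters that are not themselves large. The images of the indicator vectors of their edge sets show that the units are compact.

For each large W, scan its children in order, using any order if W is narrow. End a *run* as soon as the units in it contain at least k vertices. The units of a run, including the last run, form a *group* U. The number and sizes of the groups are as claimed. At the end we delete o from its unit and group, and ignore empty sets.

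Fix a group U arising from W, and let P₀ be the first child in its run. Let B_U be the union of Z(P₀) and the sets Z(W′) over all clusters W ⊆ W′ ≠ X⁺. Then |B_U| = O(ℓ⁴).

For a unit P and an edge e ∈ δ_K(P), let P_e be the largest cluster that contains P but not the other end of e. Define a vector on the edges f of K by

x^P_f = 1[f ∈ E(P)] + 2 Σ_{e∈δ_K(P)} Pr[f ∈ ω(P_e, e)].

Let x^U be the sum of x^P over the units of U, with one addition when W is wide. List the representatives of the children in the run, followed by the next s − 1 representatives. The *spine* is the union of the tree walks between consecutive members of this list. It contains the tree walk between any two members. Add 6κ Pr[f is in the spine] to each coordinate f. Finally, truncate all coordinates at 1.

Each walk ω is used by at most one unit. Each step of a cyclic order occurs O(s) times in the spines. By Lemma 3.3(a) and the depth bound, Σ_U c(x^U) = O(ℓ⁴)C.

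Now let S ⊆ X avoid B_U. If x^U(δ(S)) ≥ 3κ, then (i) and (ii) are immediate for the image. Assume otherwise. Let Q be the set of edges of δ(S) on which x^U equals 1. Then |Q| < 3κ, and the other coordinates in δ(S) were not truncated.

Suppose W is wide. We claim that S contains at most τ listed representatives. Otherwise, with probability at least 7/8, there is an untouched listed representative in S. There is then also an untouched one in Z(P₀), which is disjoint from S. The tree walk between them lies in the spine and uses an edge of δ(S) ∖ Q. This gives x^U(δ(S)) ≥ 6κ·7/8, a contradiction.

Any unit of U that S meets without containing its representative contributes at least κ/16 edges to Q. So S meets at most τ + 48 units of U. If W is narrow, it has only O(ℓ²) children. This proves (ii).

For (i), fix a unit P of U. Let A be the set of edges of δ_K(P) whose end in P lies in S. Apply Lemma 3.3(b) separately for each value of P_e, with Z′ = S ∩ Z(P_e). This set is empty unless P_e = P and W is wide, and then it has at most τ elements. The edge sets appearing in these applications are disjoint from one another and from E(P). Every successful walk crosses δ(S) outside Q, so

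x^U(δ(S) ∖ Q) ≥ |A| − |Q ∖ E(P)|.

Consequently x^U(δ(S)) ≥ |A| + |Q ∩ E(P)| = d_K(S ∩ P) ≥ 2R(S ∩ P). Passing to images proves (i). ∎

## 4. Bounding the Chains

In this section we prove Lemma 2.2, working in H again. Scale costs and weights so that L = λ/100. Number the sets so that R(P_1) ≤ … ≤ R(P_m).

Let (y^j, ζ^j) be the chain of P_j, and let π_j(v) be the total weight of its sets that contain v. A *level* with *index* j is a pair α = (j, θ) with 0 ≤ θ < max π_j. Put

h_α(v) = π_j(v) − θ and S_α = {v : h_α(v) > 0}.

Then S_α is a set of the chain. Its *witness* t_α is a terminal of largest requirement in S_α ∩ P_j, with ties broken by a fixed order. The *weight* of a set of levels is the integral of their gains. The total weight is the quantity to be bounded.

An interval of levels of length one has weight at most 1.1λ = O(L). Also, by (2.2), if 0 ≤ x ≤ 1 and x(δ(S_α)) ≥ r_{t_α} on a set of levels of one index, then that set has weight at most c(x).

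Given a set of levels, let Y_j be the set of witnesses of its levels of index j. Call the set *aligned* if its indices can be partitioned into classes so that, for each of its levels α, of index j, and each i ≠ j:

- Y_i ⊆ S_α if i < j and i is in the class of j;
- Y_i ∩ S_α = ∅ otherwise.

Lemma 2.2 is immediate from the next two lemmas.

**LEMMA 4.1.** *An aligned set has weight at most mL + 8C.*

**LEMMA 4.2.** *There is an aligned set, of weight Γ₀ say, such that the total weight of all levels is O(ℓ⁴)(Γ₀ + mL).*

### 4.1. Proof of Lemma 4.1

Let Y consist of o and all witnesses. In this proof, flows are conserved outside Y. For A ⊆ Y, let mc(A) be the minimum of d(S) over sets with S ∩ Y = A, and let O(A) be the minimal minimizer. By submodularity and posimodularity, the map O preserves inclusion and disjointness.

For any nested family of sets A ⊆ Y, there is a flow whose net outflow from each A equals mc(A). This is a lexicographically maximum flow [14]. Equivalently, apply the greedy algorithm to the submodular function mc, whose bases are the outflow vectors of flows. Such a flow saturates each δ(O(A)) outwards.

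Fix a class and renumber its indices as 1, …, q. Put A_j = Y_1 ∪ … ∪ Y_j, O_j = O(A_j) and W_j = V ∖ O_j, with A_0 = O_0 = ∅. Let E_j be the set of edges with an end in O_j ∖ O_{j−1}. Among flows saturating δ(O_j) outwards, let in_j be the minimum cost on E(O_j), and let out_j be the minimum cost on E(W_j). Thus in_0 = out_0 = 0.

Fix j. The sets A_α = S_α ∩ Y of its levels are nested and lie between A_{j−1} and A_j. Take a flow g that attains mc on all these sets, including A_{j−1} and A_j. By replacing its restrictions to E(O_{j−1}) and E(W_j), we may assume that they cost in_{j−1} and out_j. The replacement does not change the outflow from any A_α.

Choose a level β of index j minimizing Δ = mc(A_β) − r_{t_β}, and let F = F_{t_β}. Decompose g − F into cycles and paths between vertices of Y, all directed as g − F is. Since g saturates the cuts of O_{j−1}, O(A_β) and O_j, no path enters any of these sets. The paths from A_{j−1} to Y ∖ A_j all leave O(A_β), so they carry at most Δ in total.

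Let f be F plus all the paths with an end in Y_j. On each edge f lies between F and g, so f is a flow. Its outflow from each S_α is at least mc(A_α) − Δ ≥ r_{t_α}. Hence the levels of index j have weight at most c(f).

Let p be the sum of the paths from Y_j to Y ∖ A_j. On E(W_j) we have f = F + p. On every edge, convexity gives |F + p| + |g − p| ≤ |F| + |g|. The flow g − p still saturates δ(O_{j−1}), so it costs at least out_{j−1} − c(E_j) on E(W_j). Therefore, on E(W_j), the cost of f exceeds that of F by at most out_j − out_{j−1} + c(E_j).

Symmetrically, subtracting from g the paths from A_{j−1} to Y_j leaves δ(O_j) saturated. So the excess on E(O_{j−1}) is at most in_{j−1} − in_j + c(E_j). On edges between O_{j−1} and W_j we have f = F. All other edges lie in E_j. Thus

c(f) ≤ L + 3c(E_j) + (out_j − out_{j−1}) + (in_{j−1} − in_j).

Summing over the class gives at most qL + 3Σ_j c(E_j) + out_q. Over all classes, the sets O_j ∖ O_{j−1} are disjoint, so the costs c(E_j) sum to at most 2C. The terms out_q sum to at most 2C by (F3), applied to {o} and the sets A_q of the classes. ∎

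### 4.2. Proof of Lemma 4.2

The *window* α[u, u + 1] of a level α gives a vertex v the label 0 if h_α(v) ≤ u, and the label 1 if h_α(v) ≥ u + 1. Other vertices get no label. Since gains are positive, every set of the jth chain has ζ^j(δ(S)) ≤ 1.1λ. So by (2.2), for every 0 ≤ x ≤ 1 and every window, there is a set S separating the two labels with

(4.1)  x(δ(S)) ≤ 1.1λ + c(x).

**CLAIM 4.3.** *(a) For any window, at most 20 of the sets P_i contain both labels.*

*(b) For q = 3 or 4, no q windows give q + 1 vertices of X ∪ {o} complete label vectors at pairwise Hamming distance at least two.*

*Proof.* If p of the sets contain both labels, apply (4.1) to the sum of their vectors u^i. This gives pλ/16 ≤ 1.1λ + pλ/100, so p ≤ 20.

For (b), let x be the coordinatewise maximum of |F_t| over the terminals t among the given vertices. By (4.1), each window supplies a cut of x-value at most 1.15λ. These q cuts divide V into cells. Each of the q + 1 cells containing a given vertex has a cut of x-value at least λ. An edge leaving one of these cells crosses at least one of the q cuts, and an edge between two of them crosses at least two. Hence (q + 1)λ ≤ 1.15qλ, which is false. ∎

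**Removing later indices.** Choose z_i ∈ P_i of largest requirement, and put θ_j = max_{i≥j} π_j(z_i). All levels (j, θ) with θ < θ_j contain one fixed z_i with i ≥ j. Its flow shows that they have weight at most L.

Discard the levels with θ < θ_j + 3 or θ > max π_j − 2. This loses O(mL). The innermost set of the jth chain contains some a_j ∈ P_j. Every remaining level α of index j satisfies

(4.2)  h_α(a_j) ≥ 2 and h_α(o) ≤ −2.

If i > j and P_i has a vertex with h_α > −2, then P_i contains both labels of α[−3, −2]. By Claim 4.3(a) there are at most 20 such i. Select each index independently with probability 1/40. Keep α if j is selected and none of these i is, which happens with probability at least 1/80. Fix an outcome that keeps at least that fraction of the weight. For every kept α of index j we now have

(4.3)  h_α ≤ −2 on P_i for every selected i > j.

**Two rounds of selection.** Round 1 assigns an *anchor* to each surviving index, and indices with the same anchor will form a class. Round 2 obtains the inclusions within a class. The two rounds have the same form.

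Let Γ be the weight at the start of a round. Let μ(t) be the weight of the current levels with witness t. Discard the levels whose witness has μ(t) < Γ/(2N), losing at most Γ/2. Let X′ be the set of remaining witnesses. The index of a witness is that of the set P_i containing it.

For each level α define sets I(α) ⊆ J(α) ⊆ M(α) as follows.

| Round | Vertices considered | I(α) | J(α) | M(α) |
|---|---|---|---|---|
| 1 | all of X′ | h_α ≥ 2 | h_α > 0 | h_α > −2 |
| 2 | those of X′ with smaller index than α and the same Round 1 anchor | h_α ≤ −2 | h_α ≤ 0 | h_α < 2 |

Discard α if μ(M(α)) > 2μ(I(α)). To bound the loss, fix an index. The mass of the considered vertices above a given height (below it, in Round 2) is monotone in the height, and takes values in {0} ∪ [Γ/(2N), Γ]. At only O(ℓ) heights does it leave zero or pass a power of two. Every discarded level is within distance two of such a height. The total loss is therefore O(ℓmL).

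If this loss exceeds Γ/4, then Γ = O(ℓmL), and we finish with the empty aligned set. Otherwise there is a family ℱ of levels, of weight Ω(Γ/ℓ), of one of two kinds.

In the first kind, M(α) is empty for all α ∈ ℱ. This can happen only in Round 2, and we simply keep ℱ. In the second kind, for some ν > 0, all α ∈ ℱ have ν ≤ μ(I(α)) < 2ν and μ(M(α)) ≤ 4ν. In that case define, for v ∈ X′,

Λ(v) = ⋃ { J(α) : α ∈ ℱ, v ∈ I(α) }.

**CLAIM 4.4.** *In both rounds, μ(Λ(v)) ≤ 32ν for every v ∈ X′.*

We first finish the round assuming the claim. Put Π(α) = I(α) ∪ {v : t_α ∈ Λ(v)}. The weighted integral of μ({v : t_α ∈ Λ(v)}) over ℱ is at most Σ_v μ(v)μ(Λ(v)) ≤ 32νΓ. So there is ν′ = O(ℓν) such that μ(Π(α)) ≤ ν′ on at least half the weight of ℱ.

Mark each v ∈ X′ independently with probability min{1, μ(v)/(2ν′)}. Keep α ∈ ℱ if Π(α) has exactly one marked vertex and that vertex lies in I(α). It is the *anchor* of α in this round. A level with μ(Π(α)) ≤ ν′ is kept with probability at least ν/(4ν′). Fix an outcome that keeps weight Ω(Γ/ℓ²).

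Kept levels of the same index have nested sets I, and hence the same anchor. Moreover:

(4.4)  if α and β are kept and t_α ∈ J(β), then α and β have the same anchor.

Indeed, the anchor of β is then a marked vertex of Π(α).

After Round 1, (4.3) and (4.4) give all the disjointness conditions of an aligned set. For the inclusions we need one more claim.

**CLAIM 4.5.** *In Round 2, let β and γ have indices j < l, and let v ∈ I(β) ∩ I(γ). Then every p ∈ P_j with h_β(p) ≥ 0 has h_γ(p) > 1.*

*Proof.* Let ξ be a level with witness v that survived Round 1. The levels ξ, β and γ have the same Round 1 anchor w. Suppose h_γ(p) ≤ 1. By (4.2) and (4.3), the windows ξ[−1, 0], β[−1, 0], γ[1, 2] give the labels

w: 111, v: 100, p: 010, a_l: 001.

This contradicts Claim 4.3(b). ∎

Now let β and γ survive Round 2 and belong to the same class, with β of smaller index. Suppose that t_β ∉ S_γ. Then t_β ∈ J(γ). This is impossible if M(γ) is empty. Otherwise (4.4) gives a common Round 2 anchor, and Claim 4.5 gives h_γ(t_β) > 1, a contradiction.

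So the surviving levels are aligned. Each round loses a factor O(ℓ²), which gives the bound of Lemma 4.2. It remains to prove Claim 4.4.

*Proof of Claim 4.4.* Let ℱ_v = {α ∈ ℱ : v ∈ I(α)}. For each p ∈ Λ(v), choose α(p) ∈ ℱ_v with p ∈ J(α(p)). Any subset of Λ(v) of mass more than 24ν contains points p_1, p_2, p_3 with

(4.5)  p_i ∉ M(α(p_{i′})) whenever i ≠ i′.

To see this, draw three independent points from the subset in proportion to μ. Each of the six conditions fails with probability less than 1/6.

In Round 1, the windows α(p_i)[−1, 0] would give v, p_1, p_2, p_3 the labels 111, 100, 010, 001. By Claim 4.3(b), μ(Λ(v)) ≤ 24ν.

In Round 2, first consider the points of Λ(v) whose index is at most that of v. They are among the vertices considered by every level of ℱ_v. If three of them satisfied (4.5), the windows α(p_i)[0, 1] would give o, p_1, p_2, p_3 the labels 000, 011, 101, 110. So these points have mass at most 24ν.

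Let γ ∈ ℱ_v have the largest index l. The sets J(α) for α ∈ ℱ_v of index l are nested, so their union has mass at most 4ν. We show that every other point p of Λ(v) lies in M(γ), which completes the proof.

Such a point lies in J(β) for some β ∈ ℱ_v of index j < l. Its index is strictly between that of v and j. Suppose p ∉ M(γ), so that h_γ(p) ≥ 2. Let ξ and η be levels that survived Round 1 with witnesses v and p. Let w be the common Round 1 anchor of ξ, η, β and γ.

If h_η(v) ≤ −1, the windows ξ[−1, 0], η[−1, 0], β[0, 1] give

w: 111, v: 100, p: 010, a_j: 001.

If h_η(v) > −1, use the windows ξ[−1, 0], η[−2, −1], β[0, 1], γ[0, 1]. By Claim 4.5 we have h_γ(a_j) > 1, so the labels are

w: 1111, v: 1100, p: 0101, a_j: 0011, o: 0000.

Both cases contradict Claim 4.3(b). ∎

This completes the proof of Lemma 4.2, and with it the proofs of Theorems 1.3 and 1.1.

## 5. Concluding Remarks

The two restrictions in our results correspond to known obstacles. With demands between arbitrary pairs, the problem contains k-FOREST, which is related to DENSEST k-SUBGRAPH even for unit requirements [9]. If relay vertices must also be λ-edge-connected, the reduction of [12] applies. Corollary 1.2 is therefore a bicriteria result for the (k, λ)-subgraph problem when λ ≥ 3.

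We have not tried to optimize the exponent 13, and for requirements one and two the earlier algorithms have much better ratios. The right ratio for arbitrary requirements remains open. It would also be interesting to add degree bounds, and so treat both kinds of constraints of [12] together.
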